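# Twin Laws, Addresses and Inference in Probabilistic Lambda Calculus

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lightweight Metropolis–Hastings (LMH) explores the runs of a probabilistic program by redrawing one uniform sample and reusing the others, which it recognises by their addresses. We determine when one implementation of a random procedure can replace another without making LMH inefficient, as measured by asymptotic variance at stationarity. Our procedures have finitely many inputs and results, are positively almost surely terminating, and address their samples relative to the call. Their code, and the models that call them, may be higher-order and recursive. The answer is the *twin law*, the joint distribution of the results on two inputs when both runs read the same addressed samples. If the twin laws agree, replacement costs a factor $O(n)$ in every model that makes at most $n$ calls and samples. This requires either that the new implementation is *guarded*, a transformation that adds one sample, or that no single call changes the weight or length of a run of the model by more than a constant factor. The factor $n$ is optimal. If two implementations have the same output distributions but different twin laws, then each has variance $\exp(n^{\Omega(1)})$ on a family of models on which the other has variance $O(n)$. It follows that addressing samples by their role and addressing them by order of use are incomparable.

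## I. INTRODUCTION

Probabilistic programming aims to separate the description of a model from the algorithm that performs inference on it. For correctness the separation works, since replacing a subprogram by one with the same distribution leaves the posterior unchanged. For efficiency it can fail. Lightweight Metropolis–Hastings (LMH) [5], a standard general-purpose algorithm for higher-order languages, changes one random sample and runs the program again, reusing every other sample whose *address* it recognises. Its behaviour therefore depends on how the program is written and on how its samples are named.

Kenyon-Roberts and Ong [1] developed ranking functions for proving termination of probabilistic lambda terms, and an addressing scheme, *potential positions*, that makes the trace semantics confluent. Complete methods for termination have since been found [2–4]. In [1, Sec. VII] they suggest two further uses of their semantics. Addresses that follow the role of a sample should make LMH more efficient, and confluence should support equational reasoning about programs.

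Both suggestions lead to the question studied here: *which changes to a program, or to its addresses, are harmless for inference?* To our knowledge no characterisation was known. The existing theory of LMH and related samplers concerns their correctness [7–10] and the cost of a single step [11, 12].

*Contributions*

Consider the procedures
$$\lambda\theta.\,\mathsf{coin}\qquad\text{and}\qquad\lambda\theta.\,\mathsf{if}(\theta=0,\mathsf{coin},\mathsf{coin}),$$
where the two coins on the right have different addresses. Each returns a fair bit. If we fix the value at every address and change $\theta$, the first keeps its result and the second returns an independent one. We call the joint distribution of the two results the *twin law*.

We prove that the twin law is a complete invariant for the efficiency of LMH (Cor. IV.7). This holds for positively almost surely terminating procedures with finitely many inputs and results, whose samples are addressed relative to the call, as they are by call stacks. The proof has two halves.

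First, procedures with the same twin law are interchangeable up to a factor $O(n)$ in every model that makes at most $n$ calls and samples (Thm. IV.5). One of two side conditions is needed. Either the new procedure is *guarded*, in which case the control flow and likelihood of the model are arbitrary, hard constraints included; or each call has a bounded effect on the model. Any procedure can be guarded without changing its twin law. The chain may keep the samples of a call while its input changes many times, yet the joint laws on three or more inputs do not matter. The factor $n$ is optimal, and the theorem fails if the side condition is dropped or if termination is merely almost sure (Ex. V.5–V.7).

Second, any difference in twin laws can be amplified. Given two such procedures with the same output distributions and different twin laws, there are models on which a chosen one has variance $O(n)$ and the other has variance $\exp(n^{\Omega(1)})$ (Thm. IV.6). Thus no twin law is better than another in all models.

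These results bear on both suggestions of [1]. Addresses that follow roles can be superpolynomially better than addresses in order of use, and can also be superpolynomially worse (Cor. VII.1). The deterministic reductions of the confluent semantics preserve twin laws, so Thm. IV.5 applies to them (Cor. VII.2). Along the way we show that, for any addressing scheme and any likelihood bounded above and away from zero, a strict ranking function certifies a central limit theorem for LMH (Thm. III.2).

All our bounds concern the stationary chain, and the version of LMH that reuses uniform samples.

*Outline:* Sec. II defines LMH and our measure of efficiency, and Sec. III relates that measure to termination. Sec. IV introduces twin laws and states the main theorems, which are proved in Sec. V and VI. Sec. VII gives applications, and Sec. VIII discusses related work. Proofs of the technical lemmas are in the appendices.

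## II. PROBABILISTIC PCF AND LMH

### A. Syntax

We use the language PPCF of [1]. It is the simply typed call-by-value lambda calculus with a base type $\mathsf R$, real numerals, measurable primitive functions, conditionals, recursion $\mathsf Y$, and a term $\mathsf{sample}$ that draws uniformly from $I=[0,1]$. We add $\mathsf{score}(M)$, which multiplies the *weight* of the execution, initially 1, by the non-negative value of $M$. We use $\mathsf{let}$, sequencing and equality tests as syntactic sugar, and put $\mathsf{coin}:=\mathsf{if}(\mathsf{sample}-\frac12<0,0,1)$.

A closed term is *almost surely terminating* (AST) if it terminates with probability 1, and *positively* so (PAST) if its expected number of reduction steps is finite. A strict ranking function certifies PAST [1, Thm. III.10]. The only consequence of PAST that we use is that the expected number of samples is finite.

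A *program* is a closed AST term that draws at least one sample and has positive, finite expected weight. A *run* is the list of values drawn in a terminating execution. We ignore null sets throughout.

### B. Addressing schemes

**Definition II.1.** An *addressing scheme* with a countable address set $A$ gives each sample an address in $A$, as a measurable function of the values drawn before it, so that no address occurs twice in one execution.

Three schemes serve as examples.

- *Order of use* gives the $j$th sample the address $j$.
- *Call stacks* [5] label each application and each $\mathsf{sample}$ in the text. An address lists the labels of the calls in progress, followed by the label of the sample.
- *Potential positions* [1, Sec. VI] are positions in reduction sequences, identified across different orders of reduction.

A *trace* is a point $x\in I^A$. To execute a program on $x$, we let the sample with address $a$ return $x_a$. We write $\mathbb E$ for expectation under the product Lebesgue measure, $N(x)$ for the number of addresses read, and $w(x)$ for the weight, scaled so that $\mathbb E[w]=1$. The *posterior* $\nu$ is the measure with density $w$.

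Two facts are immediate from the definition. Given the run, the unread coordinates are independent and uniform. Also, whether $a$ is read, and everything that happens before it is read, does not depend on $x_a$.

On any product probability space, $\mathbb E_a$ denotes expectation over a pair $(x,x')$, where $x'$ is $x$ with coordinate $a$ redrawn. A prime denotes evaluation at $x'$. The pair is exchangeable. In this notation the Efron–Stein inequality [13] reads
$$\operatorname{Var}f\le\tfrac12\sum_a\mathbb E_a[(f-f')^2].$$

### C. Lightweight Metropolis–Hastings

The state of LMH is a run of positive weight. A step chooses one of its $N$ addresses uniformly, redraws the value there, and executes the program again. The other addresses of the old run keep their values, and new addresses receive fresh ones. The new run is accepted with probability $\min(1,w'N/(wN'))$, in which case the values it did not read are forgotten.

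By the two facts above, this chain is reversible for $\nu$, and its Dirichlet form on functions $f$ of the run is
$$\mathcal E(f)=\frac12\sum_{a\in A}\mathbb E_a\Big[\min\Big(\frac wN,\frac{w'}{N'}\Big)(f-f')^2\Big].\tag{1}$$

**Definition II.2.** For a bounded function $g$ of the run, let
$$T(g):=\sup_f\frac{\operatorname{Cov}_\nu(f,g)^2}{\mathcal E(f)}\in[0,\infty],$$
where $f$ ranges over bounded functions of the run, and $0/0:=0$.

This is the usual variational expression for the asymptotic variance of a reversible chain [14, 15]. If $V_j$ is the variance of the average of $g$ over $j$ steps of the stationary chain, then
$$V_j\le 2T(g)/j,\qquad \lim_{j\to\infty} jV_j=2T(g)-\operatorname{Var}_\nu g.$$
If the chain is ergodic and $T(g)<\infty$, the averages satisfy a central limit theorem [14].

## III. TERMINATION AND VARIANCE

In (1), a move is slowed down by the length of the run, which may be unbounded. The following inequality lets us pay only for the *expected* length. It is a weighted form of the $L^1$ Poincaré inequality for product measures (see Sec. VIII). We write $\operatorname{osc}G$ for $\operatorname{ess\,sup}G-\operatorname{ess\,inf}G$.

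**Lemma III.1.** *Let $B$ be countable, let $f$ and $G$ be bounded measurable functions on $I^B$, and let $W>0$ be integrable. Then*
$$\operatorname{Cov}(f,G)^2\le\frac{\pi^2}4(\operatorname{osc}G)^2\;\mathbb E[W]\cdot\frac12\sum_{b\in B}\mathbb E_b\Big[\frac{(f-f')^2}{W+W'}\Big].$$

**Theorem III.2** (Variance from termination)**.** *For any program with $0<w\le\bar w$, any addressing scheme, and any function $g$ of the run with values in $[0,1]$,*
$$T(g)\le\frac{\pi^2}4\,\bar w^2\,\mathbb E[N/w].$$

*Proof.* We may assume that $W:=N/w$ is integrable. Put $G:=w\cdot(g-\mathbb E[wg])$. Then $\operatorname{osc}G\le\bar w$ and $\operatorname{Cov}_\nu(f,g)=\operatorname{Cov}(f,G)$. Since $1/(W+W')\le\min(w/N,w'/N')$, Lem. III.1 gives the result. □

In particular, if a PAST program has a weight bounded above and away from zero, then $T(g)<\infty$ for every bounded $g$. The chain is then ergodic, because a non-trivial invariant set would have $T=\infty$, and so the central limit theorem holds.

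**Example III.3** (AST is not enough)**.** Fix any distribution on $\{1,2,\dots\}$. Let the first sample determine a number $N$ with that distribution and an independent fair sign $\sigma$. The program draws and discards $N-1$ more samples, and returns $g=(1+\sigma)/2$ with weight 1.

Take $f=\sigma\min(N,R)$ for a constant $R$. Then $\operatorname{Cov}(f,g)=\frac12\mathbb E[\min(N,R)]$. Only the first address affects $f$, and the signs are independent, so
$$\mathcal E(f)=\tfrac12\,\mathbb E\Big[\frac{f^2+f'^2}{\max(N,N')}\Big]\le\mathbb E[\min(N,R)].$$
Letting $R\to\infty$ gives $T(g)\ge\mathbb E[N]/4$. So for $w=1$, Thm. III.2 is sharp up to a constant for every distribution of $N$, including those of infinite mean.

## IV. TWIN LAWS

### A. Procedures and models

Fix finite sets $\Theta,Z\subset\mathbb R$ of inputs and results.

**Definition IV.1.** A *procedure* is a closed abstraction $M:\mathsf R\to\mathsf R$ without $\mathsf{score}$, together with an addressing scheme for each $M\theta$ with $\theta\in\Theta$. These schemes share one address set $B$. Each $M\theta$ must be AST, draw at least one sample, and return an element of $Z$. The procedure is PAST if every $M\theta$ is.

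We call $x\in I^B$ a *seed*. Its *table* $\operatorname{tab}(x)\in Z^\Theta$ maps $\theta$ to the result of executing $M\theta$ on $x$. The *twin law* of $M$ is
$$\Gamma_M(\theta_0,z_0;\theta_1,z_1):=\mathbb P\big[\operatorname{tab}(x)(\theta_0)=z_0\text{ and }\operatorname{tab}(x)(\theta_1)=z_1\big].$$
Its diagonal $\Gamma_M(\theta,z;\theta,z)$ is the *kernel* of $M$, the probability that $M\theta$ returns $z$.

**Definition IV.2.** A procedure is *guarded* if it has the form
$$M^\circ:=\lambda\theta.\,\mathsf{if}(\mathsf{coin}=0,\,M\theta,\,M\theta),$$
where the coin has an address of its own and the two copies of $M$ use disjoint copies of $B$.

Call stacks assign addresses in this way automatically. The tables of $M^\circ$ and $M$ have the same distribution, and $M^\circ$ is PAST if $M$ is. The guard allows LMH to redraw a whole call by changing one sample.

**Definition IV.3.** A *model* is a closed term $C:\mathsf R$ with an additional constant $\mathsf{lib}:\mathsf R\to\mathsf R$, which it calls only on inputs in $\Theta$. Its *events* are its own samples and its calls of $\mathsf{lib}$. It comes with an addressing scheme for events, which uses disjoint sets $A_s$ and $A_c$ for samples and calls.

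(i) A *history* is the list of the results of the events in an execution, and $K$ denotes its length. An *observable* is a bounded measurable function of the history.

(ii) The model has *size at most $n$* if it terminates with $1\le K\le n$, whatever results in $I$ and $Z$ the events return.

(iii) Assigning a number in $I$ to each $a\in A_s$ and a table in $Z^\Theta$ to each $a\in A_c$ determines a history. The model is *$\kappa$-tame* if changing one table in any such assignment changes $w/K$ by a factor of at most $\kappa$.

(iv) The program $C[M]$ is obtained by substituting $M$ for $\mathsf{lib}$. The sample with address $b$ inside the call with address $a$ receives the address $(a,b)$.

We always assume that $C[M]$ has positive, finite expected weight. The posterior distribution of the history depends on $M$ only through its kernel. Tameness places no restriction on the effect of the model's own samples.

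Call-stack addresses have the form required in (iv), because the stack inside a call extends the stack at the call. Other schemes may be used at either level. Applied to the whole of $C[M]$ at once they need not have this form, and Thm. IV.5 makes no claim in that case.

**Example IV.4.** (i) Let $\Theta=Z=\{0,1\}$ and $P:=\lambda\theta.\,\mathsf{if}(\theta=0,\mathsf{coin},\mathsf{coin})$. With order of use, the two coins share an address and the table is constant. With call stacks, the two entries of the table are independent. We call these procedures $\mathsf{Shared}$ and $\mathsf{Split}$. They have the same kernel and different twin laws.

(ii) A coin of bias $\theta$ can be implemented by testing $\mathsf{sample}<\theta$. It can also be implemented by drawing fair bits, addressed in order, until one differs from the corresponding binary digit of $\theta$, and returning that digit. Both procedures compare one uniform number with $\theta$, so their twin laws agree.

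(iii) Let $\Theta=\{1,2,3\}$, and let $r_1,r_2,r_3$ be coins at three addresses. The tables $(r_1,r_2,r_3)$ and $(r_1,r_2,r_1\oplus r_2)$ have different distributions and the same twin law.

### B. The classification

**Theorem IV.5** (Equal twin laws)**.** *Let $M_1$ and $M_2$ be PAST procedures with the same twin law. There is a constant $c$, depending only on them, such that for every model $C$ of size at most $n$ and every observable $g$:*

*(i) if $M_1$ is guarded, then $T_{C[M_1]}(g)\le c\,n\,T_{C[M_2]}(g)$;*

*(ii) if $C$ is $\kappa$-tame, then $T_{C[M_1]}(g)\le c\,\kappa\,n\,T_{C[M_2]}(g)$.*

**Theorem IV.6** (Different twin laws)**.** *Let $M_1$ and $M_2$ be procedures with the same kernel and different twin laws, and let $M_2$ be PAST. There are constants $c,\gamma>0$ and a sequence of 3-tame models $C$, with positive weights, sizes $n\to\infty$ and $\{0,1\}$-valued observables $g$, such that*
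$$T_{C[M_2]}(g)\le c\,n\qquad\text{and}\qquad T_{C[M_1]}(g)\ge\exp(n^\gamma).$$

Say that $M_1$ *can replace* $M_2$ in a class of models if the following holds. For every sequence of models $C_j$ in the class, of size at most $n_j$, with $[0,1]$-valued observables $g_j$, if $T_{C_j[M_2]}(g_j)$ is bounded by a polynomial in $n_j$ then so is $T_{C_j[M_1]}(g_j)$. The two theorems immediately give the following.

**Corollary IV.7** (Full abstraction)**.** *Let $M_1$ and $M_2$ be PAST procedures with the same kernel. The following are equivalent:*

*(i) $M_1$ and $M_2$ have the same twin law;*

*(ii) $M_1$ can replace $M_2$ in 3-tame models;*

*(iii) $M_1^\circ$ can replace $M_2$ in all models of finite size.*

Conditions (ii) and (iii) are one-sided and quantify over higher-order models. Condition (i) is symmetric and compares finitely many numbers.

## V. EQUAL TWIN LAWS

### A. From seeds to tables to histories

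Fix a PAST procedure $M$ and a model $C$ of size at most $n$. Let $p$ be the least positive probability of a table. Let $N_\theta$ be the number of samples drawn by $M\theta$, and let $m$ be the maximum of $\mathbb E[N_\theta\mid\operatorname{tab}]$ over all inputs and all tables of positive probability. There are finitely many of each, so $1\le m<\infty$.

A trace $x$ of $C[M]$ consists of a number $x_a$ for each $a\in A_s$ and a seed $x_a$ for each $a\in A_c$. Put $t_a:=x_a$ in the first case and $t_a:=\operatorname{tab}(x_a)$ in the second. The $t_a$ are independent, and $t=(t_a)_a$ determines the history $h$. For a bounded function $f$ of the run, define
$$\hat f:=\mathbb E[f\mid t],\qquad\bar f:=\mathbb E[f\mid h].$$
Since $w$ is a function of $h$, these are also conditional expectations under $\nu$.

Write $\mathcal E_M$ for the form (1) of $C[M]$. With $\rho:=w/K$, define a second form on functions of $t$:
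$$\mathcal D_M(\varphi):=\frac12\sum_{a\in A_s\cup A_c}\mathbb E_a\big[\min(\rho,\rho')(\varphi-\varphi')^2\big].\tag{2}$$
Here $\mathbb E_a$ redraws $t_a$. This is the form that LMH would have if each call drew its whole table as one sample.

We need four comparisons. The first removes the internal workings of $M$, and it is where the side conditions are used.

**Lemma V.1.** *Suppose that $C$ is $\kappa$-tame, or that $M$ is guarded and $\kappa=1$. Then*
$$\mathcal D_M(\hat f)\le5\kappa m^2p^{-1}\,\mathcal E_M(f).$$

The second removes the chain's memory of table entries that the history does not use.

**Lemma V.2.** $\mathcal D_M(\bar f)\le6np^{-1}\,\mathcal D_M(\hat f)$.

The last two concern functions of the history alone.

**Lemma V.3.** *For every observable $\varphi$, the number $\mathcal D_M(\varphi)$ depends on $M$ only through its twin law.*

**Lemma V.4.** *For every observable $\varphi$, we have $\mathcal E_M(\varphi)\le mp^{-2}\,\mathcal D_M(\varphi)$.*

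*Proof of Thm. IV.5.* Let $m_i,p_i$ be the constants of $M_i$, and put $\kappa=1$ in case (i). We may assume $T_{C[M_2]}(g)<\infty$. Take a bounded function $f$ of the run of $C[M_1]$. Then $\bar f$ is an observable, so it is also a function of the run of $C[M_2]$. The two programs have the same posterior on histories, so
$$\operatorname{Cov}_\nu(f,g)^2=\operatorname{Cov}_\nu(\bar f,g)^2\le T_{C[M_2]}(g)\;\mathcal E_{M_2}(\bar f).$$
Applying Lem. V.4, V.3, V.2 and V.1 in that order,
$$\mathcal E_{M_2}(\bar f)\le\frac{m_2}{p_2^2}\mathcal D_{M_2}(\bar f)=\frac{m_2}{p_2^2}\mathcal D_{M_1}(\bar f)\le\frac{6nm_2}{p_1p_2^2}\mathcal D_{M_1}(\hat f)\le\frac{30\,\kappa n\,m_1^2m_2}{p_1^2p_2^2}\,\mathcal E_{M_1}(f).$$
The theorem follows with $c=30m_1^2m_2/(p_1p_2)^2$. □

### B. Examples

**Example V.5** (The factor $n$ is needed)**.** Let $M_2=\mathsf{Split}$. Let $M_1$ be the guarded version of the procedure that draws two coins $r_0,r_1$ and returns $r_\theta$. Their twin laws agree. For $n\ge2$, let the model draw $n-1$ coins, compute their parity $\theta$, and execute $\mathsf{score}(\mathsf{lib}\,\theta)$. Put $g=(-1)^\theta$.

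In $C[M_2]$, each step changes $g$ with probability $(n-1)/(4n)$, whatever the state. Hence $g$ is an eigenfunction and $T(g)=2n/(n-1)\le4$.

In $C[M_1]$, let $f$ equal $g$ if the unreturned coin is 0, and let $f=0$ otherwise. Then $\operatorname{Cov}_\nu(f,g)=\frac12$. A change of parity is accepted only when both coins are 1, so only the three samples of the call can change $f$. Thus $\mathcal E(f)\le6/(n+2)$, and $T(g)\ge(n+2)/24$.

**Example V.6** (A side condition is needed)**.** Let $\Theta$ be a singleton, so that the twin law is determined by the kernel. Let $M_1$ return the sum of two coins, and let $M_2$ produce the same distribution from one sample. The model makes one call and gives weight 0 to the result 1, and weight 1 to the others. Let $g$ indicate the result 0. No accepted move of $C[M_1]$ changes $g$, so $T_{C[M_1]}(g)=\infty$. In $C[M_2]$, half of all steps draw afresh from the posterior, so $T_{C[M_2]}(g)<\infty$.

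**Example V.7** (PAST is needed)**.** Let $M_1$ ignore its input and run Ex. III.3 with $\mathbb E[N]=\infty$, and let $M_2=\lambda\theta.\,\mathsf{coin}$. The model that returns the result $g$ of one call is 1-tame. It has $T_{C[M_1]}(g)=\infty$ and $T_{C[M_2]}(g)=\frac14$.

## VI. DIFFERENT TWIN LAWS

We now prove Thm. IV.6. We pass one bit along many chains of calls. When the bit changes, the disagreement dies out in every chain under $M_2$, while under $M_1$ it survives in many chains.

For some inputs $\theta_0,\theta_1$ the two twin laws are different probability distributions on $Z^2$. So there are $z_0,z_1$ with
$$\Gamma_{M_1}(\theta_0,z_0;\theta_1,z_1)<\Gamma_{M_2}(\theta_0,z_0;\theta_1,z_1).$$
Define a function on bits by
$$H:=\lambda v.\,\mathsf{if}(\mathsf{lib}\,\theta_v=z_v,\,1,\,0).$$
Let $\beta_v$ be the probability that a call on $\theta_v$ returns $z_v$, which is the same for both procedures. Under $M_i$, the terms $H\,0$ and $H\,1$ give different results on a common seed with probability
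$$d_i:=\beta_0+\beta_1-2\,\Gamma_{M_i}(\theta_0,z_0;\theta_1,z_1).$$
Thus $d_2<d_1$. Fix $\delta$ with $d_2<\delta<d_1$. For $L\ge1$, put $k:=\lceil\delta^{-L}\rceil$ and $n:=kL+1$.

Let $\ell(u,y)$ be $\frac34$ if $u=y$ and $\frac14$ otherwise. For data $y\in\{0,1\}^k$, define
$$C_y:=\mathsf{let}\ v=\mathsf{coin}\ \mathsf{in}\ \mathsf{score}(\ell(H^Lv,y_1));\ \dots;\ \mathsf{score}(\ell(H^Lv,y_k));\ v.$$
Here $H^Lv$ is $H(\cdots(H\,v))$ with $L$ applications, and the $j$th call of the $i$th chain has address $(i,j)$. Every history has length $n$ and each call affects only one score, so $C_y$ is 3-tame. The observable $g$ is the bit $v$.

Let $\ell_v$ be the product of the $k$ scores when the first coin is $v$, regarded as a function of the tables. The evidence $e(y):=\frac12\mathbb E[\ell_0+\ell_1]$ is a probability distribution on $y$, and it depends only on the kernel. The scaled weight is $w_v=\ell_v/e(y)$. Define
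$$q_i(y):=\mathbb E[\min(w_0,w_1)]\le1,$$
where the tables are those of $M_i$.

**Lemma VI.1.** *If $y$ is drawn from $e$, then with probability tending to 1 as $L\to\infty$,*
$$q_2(y)\ge\tfrac12\qquad\text{and}\qquad q_1(y)\le\exp\big(-\tfrac1{16}(d_1/\delta)^L\big).$$

*Proof.* Run each chain from both 0 and 1 on the same tables. Two runs that agree continue to agree, and two that disagree still disagree after the next call with probability $d_i$. So the number $D$ of chains whose ends disagree is binomial with parameters $k$ and $d_i^L$. We have
$$\sum_ye(y)\,q_i(y)=\mathbb E\Big[\sum_y\min(\ell_0,\ell_1)\Big].$$
The inner sum is 1 when $D=0$. Hence the mean of $1-q_2$ is at most $kd_2^L\le2(d_2/\delta)^L$, which tends to 0.

In general the inner sum is at most $\sum_y\sqrt{\ell_0\ell_1}=(\sqrt3/2)^D\le(7/8)^D$. Hence the mean of $q_1$ is at most
$$(1-d_1^L/8)^k\le\exp\big(-\tfrac18(d_1/\delta)^L\big).$$
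Both claims follow from Markov's inequality. □

**Lemma VI.2.** *If $q_2(y)\ge\frac12$, then in $C_y[M_2]$ every bounded function $\varphi$ of $t$ satisfies*
$$\operatorname{Cov}_\nu(\varphi,g)^2\le6n\,\mathcal D_{M_2}(\varphi).$$

*Proof of Thm. IV.6.* For large $L$, choose $y$ as in Lem. VI.1 and take $C=C_y$. For a bounded function $f$ of the run of $C[M_2]$, Lem. VI.2 and Lem. V.1 with $\kappa=3$ give
$$\operatorname{Cov}_\nu(f,g)^2=\operatorname{Cov}_\nu(\hat f,g)^2\le90\,m_2^2\,p_2^{-1}\,n\;\mathcal E_{M_2}(f).$$
This is the upper bound.

The posterior probability of the bit $v$ is $\frac12\mathbb E[w_v]\ge\frac12q_2\ge\frac14$, under either procedure. So $\operatorname{Var}_\nu g\ge\frac3{16}$. In $C[M_1]$ only the first sample affects $g$, and $N\ge n$, so $\mathcal E_{M_1}(g)\le q_1/(4n)$. Taking $f=g$ in Def. II.2, for $n\ge8$ we obtain
$$T_{C[M_1]}(g)\ge\frac{9n}{64\,q_1}\ge\exp\big(\tfrac1{16}(d_1/\delta)^L\big).$$
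Since $n\le3L\delta^{-L}$, this exceeds $\exp(n^\gamma)$ for all large $L$ whenever $0<\gamma<\log(d_1/\delta)/\log(1/\delta)$. □

By Lem. VI.1, the separation holds for typical data generated by the model itself.

## VII. APPLICATIONS

*Choosing addresses:* The addressing scheme is part of a procedure, so Thm. IV.6 also compares two schemes for the same PAST code. If they give different twin laws, each is superpolynomially worse than the other in some models. This extends to the three standard schemes applied to whole programs.

**Corollary VII.1.** *There is a sequence of programs, with positive weights and exactly $n\to\infty$ samples per run, whose result $g\in\{0,1\}$ has $T(g)=O(n)$ under call stacks and under potential positions, and $T(g)\ge\exp(n^{\Omega(1)})$ under order of use. There is another such sequence for which the two bounds are exchanged.*

*Proof.* Apply Thm. IV.6 to $\mathsf{Shared}$ and $\mathsf{Split}$, in both orders. Write out $C_y$ in full, with a copy of the term $P$ of Ex. IV.4 at each call. Each call draws one sample and the calls occur in a fixed order. So order of use gives the addresses of $C_y[\mathsf{Shared}]$, up to renaming.

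Call stacks name each sample by its occurrence in the text, which gives the addresses of $C_y[\mathsf{Split}]$. So do potential positions, with $\mathsf{score}$ treated as a primitive function. Indeed, only numerals are ever substituted, so every executed sample is related to its original occurrence by clauses (i)–(iii) of [1, Def. VI.5]. Different occurrences are unrelated, by [1, Lem. D.3]. □

*Equational reasoning:* The skeleton of $M\theta$ does not depend on $\theta$. So potential positions give one address set for all inputs, as Def. IV.1 requires.

**Corollary VII.2.** *Let $M_1$ and $M_2$ be procedures addressed by potential positions. Suppose that $M_1\to M_2$ by a reduction of [1, Def. VI.1], at any position, other than the reduction of a $\mathsf{sample}$. Then their twin laws agree. If both are PAST, Thm. IV.5 applies in both directions.*

*Proof.* The reduction induces an injection $i$ from the addresses of $M_2\theta$ to those of $M_1\theta$, and $i$ does not depend on $\theta$. By [1, Def. VI.8], $(M_1\theta,x)\Rightarrow(M_2\theta,x\circ i)$ for every seed $x$. The relation $\Rightarrow$ is confluent [1, Lem. VI.9] and numerals do not reduce, so the two sides return the same result whenever both terminate. Since $i$ is injective, $x\mapsto x\circ i$ preserves the product measure. Hence the tables have the same distribution. □

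A chain of such steps between procedures, taken forwards or backwards, also preserves the twin law. Under the hypotheses of Thm. IV.5 it therefore costs a single factor $O(n)$. In contrast, rewriting $\mathsf{if}(\theta=0,\mathsf{coin},\mathsf{coin})$ to $\mathsf{coin}$ preserves every distribution but changes the twin law. By Thm. IV.6, this rewrite and its inverse can each make inference superpolynomially slower.

## VIII. RELATED WORK AND FURTHER DIRECTIONS

LMH and call-stack addresses are due to Wingate, Stuhlmüller and Goodman [5]. Alternative schemes and their practical drawbacks are discussed in [6, 7]. Correctness results for Metropolis–Hastings on program traces appear in [8–10]. The methods of [11, 12] reduce the work done in each step, whereas our results concern the number of steps.

It is well known that the parametrisation of a hierarchical model can greatly affect a sampler [16], and Gorinova, Moore and Hoffman [17] automate the choice. The correlated pseudo-marginal method [18] improves a sampler by reusing random numbers across parameter values. These works analyse particular families of models or transformations. We know of no earlier result that characterises interchangeability in all calling contexts.

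The name *twin law* comes from the twin networks of Balke and Pearl [19]. That one kernel admits different counterfactual couplings is familiar in causal inference, for example in the study of Gumbel-max mechanisms [20]. Our contribution is that the pairwise couplings are exactly what LMH is sensitive to, in the sense of Cor. IV.7.

Our analytic tools are established ones. Comparing asymptotic variances through Dirichlet forms follows [15]. Lem. III.1 is a version of the $L^1$ Poincaré inequality associated with Talagrand [21] and Bobkov and Götze [22]. The constant $\pi/2$ on the discrete cube is due to Ben Efraim and Lust-Piquard [23], and our proof uses the usual interpolation by noise, as in [24]. Lem. V.2 and VI.2 follow the pattern of Markov chain decomposition [25], and the latter uses the Holley–Stroock perturbation argument [26].

*Further directions:* We have not treated procedures that take functions as arguments or that have continuously distributed results. In the second case a call cannot in general be redrawn while keeping its result, so the proof of Lem. V.2 does not apply. We also leave open convergence from an arbitrary initial state, models with no bound on their number of events, and the variant of LMH that stores and rescores the values of non-uniform primitives.

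*Conclusions:* An addressed trace semantics gives a procedure a joint behaviour across its inputs, in addition to its distribution on each input. For PAST procedures with finite interfaces, under guarding or tameness, the pairwise part of that behaviour determines exactly whether two implementations give LMH polynomial variance on the same models.

## APPENDIX A: PROOFS FOR SEC. III

*Proof of Lem. III.1.* Conditioning $G$ on finitely many coordinates does not increase its oscillation, and these conditional expectations converge to $G$ in $L^2$. So assume that $G$ depends on finitely many coordinates. Changing it on a null set, assume also that all its values lie in an interval of length $\operatorname{osc}G$.

For $s\in[0,1]$, obtain $Y$ from $x$ by keeping each coordinate independently with probability $s$ and redrawing it otherwise. Then $\Phi(s):=\mathbb E[f(x)G(Y)]$ is a polynomial, and $\operatorname{Cov}(f,G)=\Phi(1)-\Phi(0)$. Fix $0<s<1$. Let $G_b(x)$ be the expectation of $G(Y)$ given $x$ and given that $b$ is kept. Differentiating one coordinate at a time, and using exchangeability,
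$$\frac{d\Phi}{ds}=\sum_b\mathbb E_b[f\cdot(G_b-G_b')]=\frac12\sum_b\mathbb E_b[(f-f')(G_b-G_b')].\tag{3}$$

Now fix $x$, and let $k_b(u)$ be the value of $G_b$ when $x_b$ is replaced by $u$. The coordinates of $Y$ are independent, and $\mathbb E[G(Y)\mid Y_b]=k_b(Y_b)$. By Bessel's inequality,
$$\sum_b\operatorname{Var}k_b(Y_b)\le\operatorname{Var}G(Y)\le\tfrac14(\operatorname{osc}G)^2.$$
A variance is half the mean squared difference of two independent copies. Exactly one of two copies of $Y_b$ is kept with probability $2s(1-s)$, so
$$\operatorname{Var}k_b(Y_b)\ge s(1-s)\int_I(k_b(x_b)-k_b(u))^2\,du.$$
Multiply by $W(x)$, integrate over $x$, and use exchangeability again:
$$\frac12\sum_b\mathbb E_b[(W+W')(G_b-G_b')^2]=\sum_b\mathbb E_b[W\cdot(G_b-G_b')^2]\le\frac{(\operatorname{osc}G)^2\,\mathbb E[W]}{4s(1-s)}.$$
Apply Cauchy–Schwarz to (3) with the weights $W+W'$, and integrate over $s$. The lemma follows from $\int_0^1(s(1-s))^{-1/2}\,ds=\pi$. □

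## APPENDIX B: PROOFS FOR SEC. V

Let $Q$ be the set of addresses of the events in the history, so that $|Q|=K$. Let $t_{-a}$ denote all coordinates of $t$ other than $a$. Whether $a\in Q$, and the input of the call at $a$ if there is one, are determined by $t_{-a}$.

Given $t$, the coordinates $x_a$ are independent, and the distribution of $x_a$ depends only on $t_a$. A function $f$ of the run depends only on the $x_a$ with $a\in Q$. Hence $\hat f$ depends only on the $t_a$ with $a\in Q$.

We write $\mathcal E^a$ for the part of (1) contributed by the sample or call at $a$, and $\mathcal D^a$ for the term $a$ of (2).

*Proof of Lem. V.1.* We compare $\mathcal D^a(\hat f)$ with $\mathcal E^a(f)$, conditionally on $t_{-a}$. Both vanish unless $a\in Q$. Suppose that $a$ is a call with input $\theta$. Then $w$, $K$ and $\rho$ are functions of its result. Put
$$F(x_a):=\mathbb E[f\mid x_a,t_{-a}].$$
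This depends only on the run of $M\theta$ on $x_a$, and $\hat f=\mathbb E[F\mid t_a]$. Define
$$\mathcal A:=\frac12\sum_{b\in B}\mathbb E_b\Big[\min(\rho,\rho')\frac{(F-F')^2}{N_\theta+N_\theta'}\Big].$$

*Step 1: $\mathcal A\le m\,\mathcal E^a(f)$.* Fix seeds $x_a,x_a'$ that differ at $b$ and have $\rho,\rho'>0$. In this step, expectations are over the other seeds, given $t_{-a}$. Each of the other $K-1$ events draws at most $m$ samples on average. Since $m,N_\theta\ge1$,
$$\mathbb E[N]\le N_\theta+m(K-1)\le mKN_\theta,$$
and the same holds with primes. So $r:=N/w+N'/w'$ satisfies
$$\mathbb E[r]\le m\,\frac{N_\theta+N_\theta'}{\min(\rho,\rho')}.$$
By Cauchy–Schwarz, $(F-F')^2\le\mathbb E[r]\;\mathbb E[(f-f')^2/r]$. Also $1/r\le\min(w/N,w'/N')$. Integrating over $x_a,x_a'$ and summing over $b$ proves Step 1.

If $a$ is a sample of the model, the same argument with $N_\theta=1$ and $F=\hat f$ gives $\mathcal D^a(\hat f)\le2m\,\mathcal E^a(f)$, which suffices. For a call, it remains to prove that $\mathcal D^a(\hat f)\le5\kappa mp^{-1}\mathcal A$.

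*Step 2: the tame case.* Let $V$ be the variance of $\hat f$ as a function of $t_a$, so that $\operatorname{Cov}(F,\hat f)=V$. The largest and smallest values of $\hat f$ each have probability at least $p$, so $(\operatorname{osc}\hat f)^2\le2V/p$. Apply Lem. III.1 with $W=N_\theta$, whose mean is at most $m$. Since $\pi^2/2<5$, we obtain
$$V\le\frac{5m}p\cdot\frac12\sum_b\mathbb E_b\Big[\frac{(F-F')^2}{N_\theta+N_\theta'}\Big].$$
Now $\mathcal D^a(\hat f)\le V\max\rho$, and tameness gives $\max\rho\le\kappa\min\rho$. Hence $\mathcal D^a(\hat f)\le5\kappa mp^{-1}\mathcal A$.

*Step 3: the guarded case.* Let $F_i(\tau)$ be the expectation of $F$ given that the guard coin is $i$ and the table is $\tau$. The guard coin is independent of the pair consisting of the table and $N_\theta$. In particular $\hat f=\frac12(F_0+F_1)$.

In $\mathcal A$, keep only the moves that change the guard coin. By exchangeability, they contribute $\frac14$ of the expectation conditioned on a change from 0 to 1. Under this condition the two runs use different copies of the code. They are therefore independent, and their tables $\tau,\tau'$ are independent copies of $t_a$. Given $\tau$ and $\tau'$, the mean of $F-F'$ is $F_0(\tau)-F_1(\tau')$, and the mean of $N_\theta+N_\theta'$ is at most $2m$. By Cauchy–Schwarz,
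$$\mathcal A\ge\frac1{8m}\,\mathbb E\big[\min(\rho,\rho')(F_0(\tau)-F_1(\tau'))^2\big].\tag{4}$$
We have
$$\hat f(\tau)-\hat f(\tau')=\tfrac12\big(F_0(\tau)-F_1(\tau')\big)-\tfrac12\big(F_0(\tau')-F_1(\tau)\big).$$
By convexity of the square and the symmetry between $\tau$ and $\tau'$, the expectation in (4) is at least $2\mathcal D^a(\hat f)$. Hence $\mathcal D^a(\hat f)\le4m\mathcal A$. □

*Proof of Lem. V.2.* Put $\psi:=\hat f-\bar f$. Redrawing $t_a$ leaves $\psi$ unchanged unless $a\in Q$. Also
$$\min(\rho,\rho')(\psi-\psi')^2\le2\rho\psi^2+2\rho'\psi'^2.$$
By exchangeability,
$$\mathcal D_M(\psi)\le2\sum_a\mathbb E[\mathbf 1_{\{a\in Q\}}\,\rho\,\psi^2]=2\,\mathbb E[w\psi^2].$$

Now condition on $h$. The tables of the calls in $Q$ are then independent. Each has its original distribution conditioned on the recorded result at the recorded input, an event of probability at least $p$. Redrawing a table from this conditional distribution leaves $h$ unchanged, and has density at most $1/p$ with respect to an unconditional redraw. By Efron–Stein,
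$$\mathbb E[\psi^2\mid h]\le\frac1{2p}\sum_{a\in A_c}\mathbb E_a\big[\mathbf 1_{\{h'=h\}}(\hat f-\hat f')^2\,\big|\,h\big].$$
When $h'=h$ we have $w\le n\rho=n\min(\rho,\rho')$. Hence $\mathbb E[w\psi^2]\le np^{-1}\mathcal D_M(\hat f)$. Finally,
$$\mathcal D_M(\bar f)\le2\mathcal D_M(\hat f)+2\mathcal D_M(\psi)\le(2+4n/p)\,\mathcal D_M(\hat f)\le6np^{-1}\mathcal D_M(\hat f).\qquad\square$$

*Proof of Lem. V.3.* Both $\rho$ and $\varphi$ are functions of the history, and the scaling of $w$ depends only on the kernel. So it suffices to show that the twin law determines the distribution of $(h,h')$ under each $\mathbb E_a$.

Condition on the values of $t$ and $t'$ at all addresses in $A_s$. Only finitely many pairs of histories remain possible. A given pair occurs exactly when $t$ gives the recorded result for each call of the first history, and $t'$ does so for each call of the second. These conditions are independent across addresses, so the probability is a product over addresses.

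Each history uses an address at most once. An address used by only one of them contributes an entry of the kernel. The redrawn address $a$, if it is a call used by both, contributes a product of two entries of the kernel. Any other address used by both has the same table in $t$ and $t'$, and contributes an entry of the twin law. □

*Proof of Lem. V.4.* Every event draws at least one sample, so $N\ge K$ and $\min(w/N,w'/N')\le\min(\rho,\rho')$. This gives $\mathcal E^a(\varphi)\le\mathcal D^a(\varphi)$ for $a\in A_s$.

For $a\in A_c$, condition on $t_{-a}$, and suppose that the call is made with input $\theta$. Let $\eta$ be the maximum of $\min(\rho,\rho')(\varphi-\varphi')^2$ over pairs of results that each have positive probability. Each such result has probability at least $p$, so $\mathcal D^a(\varphi)\ge\frac12p^2\eta$. Redrawing an address that the call does not read has no effect, so
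$$\mathcal E^a(\varphi)\le\tfrac12\,\mathbb E[N_\theta]\,\eta\le\tfrac12m\eta\le mp^{-2}\,\mathcal D^a(\varphi).\qquad\square$$

## APPENDIX C: PROOFS FOR SEC. VI

*Proof of Lem. VI.2.* Write $q=q_2(y)$ and $\mathcal D=\mathcal D_{M_2}(\varphi)$. Let $\varphi_v$ be the average of $\varphi$ over the values of the first sample that give the bit $v$. It is a function of the tables. Let $\alpha_v=\frac12\mathbb E[w_v]$ be the posterior probability of $v$, and let $\nu_v$ be the distribution on tables with density $w_v/(2\alpha_v)$. Then
$$\operatorname{Cov}_\nu(\varphi,g)=\alpha_0\alpha_1\big(\nu_1(\varphi_1)-\nu_0(\varphi_0)\big).\tag{5}$$

The measure $\nu_v$ is a product over the $k$ chains. So the variance of $\varphi_v$ under $\nu_v$ is at most the sum, over the chains, of its expected variance in that chain with the others fixed. With the others fixed, $w_v$ varies by a factor of at most 3. We bound each conditional variance by the mean squared deviation from the *prior* mean over the chain, replace $w_v$ by its maximum, and apply Efron–Stein to the $L$ tables of the chain. This gives
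$$2\alpha_v\operatorname{Var}_{\nu_v}\varphi_v\le\frac32\sum_{a\in A_c}\mathbb E_a\big[\min(w_v,w_v')(\varphi_v-\varphi_v')^2\big]\le6n\mathcal D.$$
The last step uses Jensen's inequality, $\rho=w/n$, and the fact that $v$ has prior probability $\frac12$.

Let $\lambda$ be the probability distribution on tables with density $\min(w_0,w_1)/q$. Its density with respect to $\nu_v$ is at most $2\alpha_v/q$, so
$$\big(\lambda(\varphi_v)-\nu_v(\varphi_v)\big)^2\le\frac{2\alpha_v}q\operatorname{Var}_{\nu_v}\varphi_v\le\frac{6n\mathcal D}q.$$
The term of $\mathcal D$ that belongs to the first sample gives, again by Jensen's inequality,
$$\mathcal D\ge\frac1{4n}\,\mathbb E\big[\min(w_0,w_1)(\varphi_1-\varphi_0)^2\big]\ge\frac q{4n}\big(\lambda(\varphi_1)-\lambda(\varphi_0)\big)^2.$$
Combining the three differences,
$$\big(\nu_1(\varphi_1)-\nu_0(\varphi_0)\big)^2\le3\,(6+6+4)\,\frac{n\mathcal D}q=\frac{48\,n\mathcal D}q.$$
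Since $\alpha_0\alpha_1\le\frac14$ and $q\ge\frac12$, equation (5) gives $\operatorname{Cov}_\nu(\varphi,g)^2\le6n\mathcal D$. □
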